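# Which Unwanted Solutions Can Learned Splitting Avoid? Sharp Thresholds for Task-specific Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned splitting methods are analyzed through convergence to critical points, but they are built in the hope of avoiding poor ones. We determine how much of this hope can be guaranteed in the worst case. We consider least squares with squared column norms at most $L$ and strong convexity $\mu\ge0$, plus a separable even penalty $\phi$ such that $\phi(t)/t$ is positive, convex and nonincreasing for $t>0$. Given any prediction, one convex program and one coordinate sweep bring the objective within an explicit factor of the optimum penalized by the squared distance to that prediction. Every smaller factor is NP-hard, even with a fixed dictionary for each size. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size, finite-precision network improves this guarantee, however it is trained. For $\ell_p$-sparse coding with $0\le p<1$ and $\mu>0$, the approximation threshold is exactly $(L/\mu)^{(1-p)/(2-p)}$. For the same penalties, the quadratic optimality certificate of coordinate descent is the best that a polynomial-time descent method can guarantee, unless $\mathrm P=\mathrm{NP}$. For black-box nonconvex priors, improving the certificate of forward-backward splitting unconditionally requires a number of proximal calls exponential in the multiplicity of the smallest Hessian eigenvalue.

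## 1 Introduction

We study the composite model

$$\min_{x\in\mathbb R^N}\ \Psi(x):=f(x)+\sum_{n=1}^N\phi(x_n),\tag{1}$$

where $f$ is a convex data term, typically $\frac12\|Ax-b\|^2$, and $\phi$ is a nonconvex sparsity penalty. Within one task the dictionary $A$ is fixed and only the observation $b$ changes, so a solver can be trained in advance.

Learnable Bregman Splitting (LBS) [Liu et al., 2018] does this by placing a network before a forward-backward step, with blockwise proximal steps as a fallback. Its authors study convergence to a critical point, and they motivate the network by its ability to steer away from unwanted solutions. Criticality says little about this second aim. In their $\ell_p$ model, for example, $x=0$ is critical for every $A$ and $b$.

We ask what solution quality an efficient method can guarantee, whether it is trained or not. Our benchmark is the optimal value of the LBS subproblem with the Euclidean Bregman distance:

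$$\Psi_\rho(z):=\inf_y\Big\{\Psi(y)+\frac\rho2\|y-z\|^2\Big\},\qquad\rho\ge0 .\tag{2}$$

It leads to two questions.

1. Given a prediction $z$, for which factors $\alpha$ can one find $x$ with $\Psi(x)\le\alpha\Psi_\rho(z)$? For $\rho=0$ this is the usual approximation ratio. For $\rho>0$ it measures how well a prediction can be exploited.
2. For which $\rho$ can one find a **$(\rho,\epsilon)$-optimal** point, meaning that $\Psi(x)\le\Psi_\rho(x)+\epsilon$? This quadratic certificate excludes more solutions as $\rho$ decreases. At $\rho=0$ it is global $\epsilon$-optimality.

### 1.1 Related Works

Safeguards give convergence guarantees to learned iterations [Liu et al., 2018; Heaton et al., 2023]. Recent work obtains convergence through the network architecture [Pritchard and Parhi, 2026] and extends splitting beyond smooth or weakly convex terms [Atenas and Solodov, 2026]. Pan et al. [2026] bound the memory needed by warm starts. These works do not identify which critical points an efficient method can exclude.

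Beck and Eldar [2013] showed that coordinatewise optimality is stronger than projected-gradient stationarity for sparse problems. Exact $\ell_p$-regularized least squares is strongly NP-hard [Chen et al., 2014]. Hardness is also known for additive errors [Chen et al., 2019], bicriteria variable selection [Foster et al., 2015] and prediction risk [Zhang et al., 2014]. On the positive side, greedy and thresholding methods trade sparsity for accuracy at rates governed by condition numbers [Shalev-Shwartz et al., 2010; Axiotis and Sviridenko, 2021]. To our knowledge, the exact thresholds in the two questions above were not known.

Several of our tools are established. The relaxed penalty is the quadratic envelope [Soubies et al., 2015; Carlsson, 2019]. Relaxation followed by sampling appears in [Pilanci et al., 2015], and the sampling step goes back to Maurey. Encoding projection games by linear equations is due to Arora et al. [1997]. Smooth games are due to Khot [2002] and were used for sharp geometric hardness by Guruswami et al. [2016]. Hardness with a fixed instance structure follows [Alekhnovich et al., 2005; Feige and Jozeph, 2012].

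### 1.2 Contributions

Under Assumption 1 below, which covers the $\ell_0$, $\ell_p$, minimax concave and logarithmic penalties, both thresholds are read off one scalar function of $\phi$.

- We give a splitting method that accepts an arbitrary learned operator. Up to any additive tolerance, it attains an explicit factor $\alpha^*(\rho)$ and an explicit certificate level $\rho^*$ (Theorem 1).
- We prove that every smaller factor is NP-hard. So is every smaller certificate level, for methods that do not increase the objective from $x=0$ (Theorem 2). The dictionary is fixed for each size. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are data distributions on which training does not overcome this barrier (Corollary 1).
- For arbitrary priors accessed through value and proximal calls, we prove an unconditional lower bound that matches the certificate of forward-backward splitting. For image completion it is exponential in the number of missing pixels (Theorem 3).

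The exact constants come from a replication gadget. It imposes linear equations at negligible cost in column norm, while reproducing the loss incurred by a coordinate sweep.

## 2 Convexified Bregman Splitting Method

### 2.1 Penalties and Activation Thresholds

**Assumption 1.** Let $0\le\mu\le L$ and $L>0$.

1. The function $f\ge0$ is differentiable, $f-\frac\mu2\|\cdot\|^2$ is convex, and $f(x+te_n)\le f(x)+t\nabla_nf(x)+\frac L2t^2$ for all $x,t,n$.
2. The penalty $\phi:\mathbb R\to\mathbb R$ is even, $\phi(0)=0$, and $r(t):=\phi(t)/t$ is positive, nonincreasing and convex on $(0,\infty)$.

For least squares, the first condition says that $A^\top A\succeq\mu I$ and that every column has squared norm at most $L$. Thus $L$ is a coordinatewise constant, which can be much smaller than $\|A\|^2$.

Define the *activation threshold*

$$\xi(s):=\inf_{t>0}\Big\{r(t)+\frac s2t\Big\},\qquad s\ge0 .$$

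It is the largest gradient magnitude at which a proximal step of curvature $s$ can leave a zero coordinate at zero. The function $\xi$ is concave, nondecreasing, continuous, and positive for $s>0$. By definition,

$$\phi(t)+\frac s2t^2\ge\xi(s)|t|\qquad\text{for all }t.\tag{3}$$

Our two thresholds are

$$\alpha^*(\rho):=\max\Big\{1,\frac{\xi(L)}{\xi(\mu+\rho)}\Big\},\qquad\rho^*:=\min\{\rho\ge0:\alpha^*(\rho)=1\},$$

with $\alpha^*(\rho)=\infty$ if the denominator vanishes. Note that $\rho^*\le L-\mu$.

### 2.2 Convexifying the Penalized Energy

For $s\ge0$ and $t>0$, put

$$r_s(t):=\inf_{u\ge t}\Big\{r(u)+\frac s2(u-t)\Big\}.$$

Let $\phi_s(t):=|t|\,r_s(|t|)$ for $t\ne0$, and $\phi_s(0):=0$. Replacing $\phi$ by $\phi_{\mu+\rho}$ makes problem (2) convex. We solve that problem and then return to the original penalty by one coordinate sweep.

**Algorithm 1.** The operator $\mathcal R_\rho(z)$. Each minimization may have an additive error $\nu$ in value.

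1. Compute $w\in\arg\min_y\big\{f(y)+\sum_n\phi_{\mu+\rho}(y_n)+\frac\rho2\|y-z\|^2\big\}$.
2. For $n=1,\dots,N$ in turn, set $w_n\leftarrow\arg\min_t\big\{\nabla_nf(w)(t-w_n)+\frac L2(t-w_n)^2+\phi(t)\big\}$.
3. Return $w$.

### 2.3 The Complete Algorithm

Let $\mathcal T_d:\mathbb R^N\to\mathbb R^N$ be any learned operator. As in LBS, a learned candidate is backed by a model-based one.

**Algorithm 2.** The input is $\mathcal T_d$, a weight $\rho$ with $\alpha^*(\rho)<\infty$, and $\epsilon>0$. Set $x^0=0$ and $\nu=\epsilon/(2\alpha^*(\rho)+2N)$. For $t=0,1,\dots$:

1. Compute the prediction $z^t=\mathcal T_d(x^t)$.
2. Let $x^{t+1}$ be whichever of $\mathcal R_\rho(z^t)$ and $\mathcal R_{\rho^*}(x^t)$ has the smaller objective.
3. If $\Psi(x^{t+1})\ge\Psi(x^t)-\epsilon/2$, return $x^t$.

## 3 Optimality Analysis

Assumption 1 holds throughout this section. Proposition 1 gives the guarantees in Theorem 1. Propositions 2–4 construct and analyze the hard tasks, and they lead to Theorem 2 and Corollary 1. All proofs are in the Appendix.

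### 3.1 What Can Be Guaranteed

**Proposition 1** (Envelope comparison). *For every $s\ge0$:*

1. *$0\le\phi_s\le\phi$, and $\phi_s(t)+\frac s2t^2$ is convex.*
2. *If $\xi(s)>0$, then $\phi_L\le\max\{1,\xi(L)/\xi(s)\}\,\phi_s$.*
3. *For all $a,\gamma\in\mathbb R$, we have $\min_t\{\gamma(t-a)+\frac L2(t-a)^2+\phi(t)\}\le\phi_L(a)$.*

**Theorem 1** (Attaining the thresholds). *Suppose $\alpha^*(\rho)<\infty$. Step 1 of Algorithm 1 is a convex program, and for every $z$,*

$$\Psi(\mathcal R_\rho(z))\le\alpha^*(\rho)\,\Psi_\rho(z)+(\alpha^*(\rho)+N)\nu.\tag{4}$$

*For every $\mathcal T_d$, Algorithm 2 stops within $1+2\Psi(0)/\epsilon$ iterations. Its output $x$ is $(\rho^*,\epsilon)$-optimal and satisfies $\Psi(x)\le\Psi(0)$. Moreover, $\Psi(x)\le\alpha^*(\rho)\Psi_\rho(z^t)+\epsilon$ for every prediction $z^t$ that was made.*

In particular, a single prediction within distance $R$ of a global minimizer gives $\Psi(x)\le\alpha^*(\rho)(\min\Psi+\rho R^2/2)+\epsilon$.

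**Remark 1.** If $x$ is a fixed point of the exact sweep, then for every $y$ and $n$,
$$\phi(x_n)\le\phi(y_n)+\nabla_nf(x)(y_n-x_n)+\tfrac L2(y_n-x_n)^2.$$
Summing and using the convexity of $f-\frac\mu2\|\cdot\|^2$ shows that $x$ is $(L-\mu,0)$-optimal. This is the certificate of proximal coordinate descent.

### 3.2 A Hard Task with a Fixed Dictionary

A *coloured projection game* consists of a bipartite graph $(V,U,E)$ in which every $v\in V$ has degree $d$, finite label sets $\Sigma_v$ and $\Sigma_u$, and a map $\pi_e:\Sigma_v\to\Sigma_u$ for each edge $e=(v,u)$. Every label in $\Sigma_v$ has a colour, and every $v\in V$ has a *target colour* $c_v$. A labeling *wins* the edge $e=(v,u)$ if the label of $v$ has colour $c_v$ and $\pi_e$ maps it to the label of $u$.

**Proposition 2** (Fixed smooth game). *For every $\delta>0$, there is a polynomial-time map from Boolean formulas $F$ of bit length $k$ to coloured projection games with these properties.*

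1. *Everything except the target colours depends only on $k$ and $\delta$. The degree $d$ depends only on $\delta$.*
2. *For $v\in V$ and distinct $a,a'\in\Sigma_v$, at most a $\delta$ fraction of the edges at $v$ have $\pi_e(a)=\pi_e(a')$.*
3. *If $F$ is satisfiable, some labeling wins every edge. Otherwise, every labeling wins at most a $\delta$ fraction of the edges.*

We now turn the game into a least-squares problem. Let $I=\{(v,a):v\in V,\ a\in\Sigma_v\}$. For $w\in\mathbb R^I$ and $e=(v,u)$, define $w^e\in\mathbb R^{\Sigma_u}$ by
$$w^e_\beta=\sum_{a:\,\pi_e(a)=\beta}w_{v,a}.$$
Let $w^u$ be the average of $w^e$ over the edges at $u$. Put

$$Q(w)=\sum_{e=(v,u)}\|w^e-w^u\|^2,\qquad\sigma_{v,c}(w)=\sum_{a\in\Sigma_v\text{ of colour }c}w_{v,a}.$$

Each index $i\in I$ receives $M$ variables $x_{i1},\dots,x_{iM}$, with mean $\bar x_i$. For positive parameters $m<\ell$ and $K,\omega,T$, define

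$$\begin{aligned}f(x)={}&\frac m2\|x\|^2+\frac{\ell-m}2\sum_{i,j}(x_{ij}-\bar x_i)^2+\frac{MK}2Q(\bar x)\\&+\frac{M\omega}2\sum_{v,c}\big(\sigma_{v,c}(\bar x)-T\,\mathbf 1[c=c_v]\big)^2.\end{aligned}\tag{5}$$

This has the form $\frac12\|Ax-b\|^2$, and only $b$ depends on the target colours. Clearly $A^\top A\succeq mI$. For a coordinate vector $x$ we have $Q(\bar x)\le\sum_e\|\bar x^e\|^2=d/M^2$. Hence

$$\text{every column of }A\text{ has squared norm at most }\ell+(Kd+\omega)/M.\tag{6}$$

Write $S=M|V|$, and fix $\theta\in(0,1)$ and $C>0$. Call $v$ *heavy* for $w$ if $|w_{v,a}|>\theta$ for some label $a$ of colour $c_v$. Call $w$ a *witness* if

$$\|w\|_1\le C|V|,\qquad KQ(w)\le C|V|,\qquad\text{and more than }\theta|V|\text{ vertices are heavy}.$$

For rational parameters, this can be checked in polynomial time without evaluating $\phi$.

**Proposition 3** (Decoding). *Let $\delta<\theta^3/(128C)$ and $K\ge512C/\theta^3$. If a witness exists, then $F$ is satisfiable.*

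**Proposition 4** (Energy without a witness). *Let $0<\zeta\le m$, $0<\gamma<\xi(\ell-\zeta)$ and $B>0$. Suppose that*
$$\theta\le\frac{2(\xi(\ell-\zeta)-\gamma)}\ell,\qquad C\ge\max\Big\{2B,\frac B{\xi(m)}\Big\}.$$
*If $\Psi(x)\le BS$ and $\bar x$ is not a witness, then*

$$\Psi(x)\ge\frac\zeta2\|x\|^2+(1-\theta)HS,\qquad\text{where }H:=\min_t\Big\{\gamma|t|+\frac\omega2(t-T)^2\Big\}.\tag{7}$$

**Remark 2.** The gadget has two prices per unit of mean. If all $M$ copies agree, the variance term vanishes and the price can be close to $\xi(m)$. If the mean is small, the price is at least about $\xi(\ell)$. Obtaining the lower price at many vertices requires many large means, and these decode to a good labeling. The ratio of the two prices is the loss in Proposition 1.

### 3.3 What Cannot Be Guaranteed

**Theorem 2** (Sharpness of both thresholds). *Fix $\phi,\mu,L$ as in Assumption 1, and fix $\rho\ge0$. Consider either of the following problems.*

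*(a) For a fixed $\alpha$ with $1\le\alpha<\alpha^*(\rho)$, find $x$ with $\Psi(x)\le\alpha\Psi_\rho(0)$.*

*(b) For $\rho<\rho^*$ and a sufficiently small constant $\epsilon_0>0$, find a $(\rho,\epsilon_0\Psi(0))$-optimal point $x$ with $\Psi(x)\le\Psi(0)$.*

*For each problem there is a polynomial-time constructible sequence of rational matrices $A_k$, with $A_k^\top A_k\succeq\mu I$ and squared column norms at most $L$, for which the following holds. Solving the problem for $f(x)=\frac12\|A_kx-b\|^2$, given $b$, is NP-hard.*

A trained solver with polynomially many parameter bits and polynomial running time is a polynomial-size Boolean circuit, whatever its training cost. The next statement therefore covers finite-precision unrolled networks, including those trained on the test distribution.

**Corollary 1** (Task-specific training). *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix one problem from Theorem 2. For every integer $c\ge1$, there are infinitely many $k$ with a distribution $\mathcal D_k$ of observations such that every circuit of size at most $k^c$ solves the problem for $b\sim\mathcal D_k$ with probability less than $k^{-c}$. The circuit may depend arbitrarily on $A_k$ and $\mathcal D_k$.*

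## 4 Applications

### 4.1 $\ell_p$-Sparse Coding

Let $\phi(t)=\lambda|t|^p$ with $\lambda>0$ and $0\le p<1$, where $p=0$ means $\lambda\mathbf 1[t\ne0]$. For $s>0$, the infimum defining $\xi(s)$ is attained at $u_s=(2\lambda(1-p)/s)^{1/(2-p)}$, and
$$\xi(s)=\frac{2-p}{2(1-p)}\,s\,u_s .$$
Therefore

$$\alpha^*(\rho)=\max\Big\{1,\Big(\frac L{\mu+\rho}\Big)^{\frac{1-p}{2-p}}\Big\},\qquad\rho^*=L-\mu .$$

The envelope is explicit: $\phi_s(t)=\xi(s)|t|-\frac s2t^2$ for $|t|\le u_s$, and $\phi_s=\phi$ elsewhere. For least squares with rational data, fixed rational parameters and $\mu+\rho>0$, Algorithm 1 thus runs in polynomial time, by standard convex minimization and scalar bisection.

Unless $\mathrm P=\mathrm{NP}$, Theorems 1 and 2 give three conclusions.

- For $\mu>0$, the infimum of the approximation ratios achievable in polynomial time is exactly $(L/\mu)^{(1-p)/(2-p)}$. It equals $\sqrt{L/\mu}$ for $\ell_0$, and $(L/\mu)^{1/6}$ for the choice $p=0.8$ of Liu et al.
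- For $\mu=0$, no constant ratio is achievable. Relative to a prediction, the threshold factor is $(L/\rho)^{(1-p)/(2-p)}$ for $0<\rho\le L$.
- No polynomial-time descent method improves on the certificate level of coordinate descent in Remark 1.

Assumption 1 also covers $\lambda\log(1+|t|/a)$ and the minimax concave penalty with slope $\lambda$ and concavity $1/a$. For the latter, $\xi(s)=\lambda\min\{1,\sqrt{as}\}$, so

$$\alpha^*(\rho)=\max\Big\{1,\sqrt{\min\{L,1/a\}/(\mu+\rho)}\Big\}.$$

### 4.2 Black-box Priors for Image Completion

Now let $\Psi=f+g$, where $g$ is an arbitrary prior treated as a single block. An algorithm knows $f$. It may query the value of $g$ at any point, or an element of $\operatorname{prox}_{\tau g}(z)$ for any $z$ and $\tau>0$. Its other computation is unrestricted.

Let $f(x)=\frac12\|Ax-b\|^2$, and let $\mu$ and $\Lambda$ be the smallest and largest eigenvalues of $A^\top A$. A forward-backward step $z\mapsto z^+$ of size $1/\Lambda$ satisfies the standard bound

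$$\Psi(z^+)\le\min_y\Big\{f(z)+\langle\nabla f(z),y-z\rangle+\frac\Lambda2\|y-z\|^2+g(y)\Big\}\le\Psi_{\Lambda-\mu}(z).$$

It therefore reaches a $(\Lambda-\mu,\epsilon)$-optimal point within $(\Psi(x^0)-\inf\Psi)/\epsilon$ steps.

**Theorem 3** (Optimality of forward-backward splitting). *Fix any $A$ and $b$ for which the eigenvalue $\mu$ has multiplicity $k\ge2$, and let $0\le\rho<\Lambda-\mu$. There are $c,\epsilon>0$, depending only on $\rho,\mu,\Lambda$, with the following property. Suppose a randomized algorithm makes at most $q$ queries and returns a $(\rho,\epsilon)$-optimal point with probability at least $1/2$, for every proper lower semicontinuous $g$ with compact domain and every valid oracle. Then $q\ge\frac12e^{ck}$.*

In image completion with an orthonormal basis, $\mu=0$ and $k$ is the number of missing pixels. The bound applies to every mask with at least two missing pixels and one observed pixel.

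## 5 Conclusions

For the penalties in Assumption 1, the activation threshold determines the best worst-case guarantees of polynomial-time solvers, under standard complexity assumptions. A convex relaxation followed by one coordinate sweep attains them. A learned operator helps when its predictions are accurate, and $\alpha^*(\rho)$ is the sharp factor for converting that accuracy into objective value.

Our hard dictionaries and distributions are constructed, so they do not rule out gains on natural images. We have not determined the thresholds for separable penalties when $\|A\|$ is bounded in place of the column norms. Penalties outside Assumption 1, such as SCAD, are also not covered.

## Appendix: Proofs

### A.1 Proof of Proposition 1

**Part 1.** Clearly $r_s\ge0$, and taking $u=t$ gives $r_s\le r$. The function

$$R_s(t):=r_s(t)+\frac s2t=\inf_{u\ge t}\Big\{r(u)+\frac s2u\Big\}$$

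is nonnegative and nondecreasing. It is convex by partial minimization, and $R_s(0^+)=\xi(s)$. Hence $tR_s(t)$ is convex and nondecreasing on $(0,\infty)$, with limit $0$ at $0$. Its even extension, which is $\phi_s(t)+\frac s2t^2$, is therefore convex.

**Part 2.** If $s\ge L$, then $r_L\le r_s$. Otherwise put $\alpha=\xi(L)/\xi(s)\ge1$ and fix $t>0$. We show that $r_L(t)\le\alpha r_s(t)$.

If $s=0$, the monotonicity of $r$ gives $r_0(t)=\xi(0)$ and $r_L(t)=\inf_{h\ge0}\{r(t+h)+Lh/2\}\le\xi(L)$. If $r_s(t)=r(t)$, the claim follows from $r_L\le r$.

In the remaining case, $s>0$ and the convex function $r(u)+su/2$ attains its minimum over $[t,\infty)$ at some $u_0>t$. This point is a global minimizer, so

$$r_s(t)=\xi(s)-st/2,\qquad r(u_0)=\xi(s)-su_0/2.$$

Consider the affine function $u\mapsto\alpha(\xi(s)-su/2)$. At $0$ it equals $\xi(L)=r_L(0^+)$. At $u_0$ it equals $\alpha r(u_0)\ge r_L(u_0)$. Since $r_L$ is convex, the affine function also dominates $r_L$ at $t$, as required.

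**Part 3.** The minimum exists because $\phi$ is nonnegative and lower semicontinuous. For $a=0$, take $t=0$. By symmetry, we may otherwise assume $a>0$.

For $u\ge a$, let $X=u$ with probability $a/u$, and $X=0$ otherwise. Then $\mathbb EX=a$, $\mathbb E(X-a)^2=a(u-a)$ and $\mathbb E\phi(X)=ar(u)$. The minimum is at most the expected value at $t=X$, namely $a\big(r(u)+\frac L2(u-a)\big)$. Taking the infimum over $u$ proves the claim. ∎

### A.2 Proof of Theorem 1

The convexity of Step 1 follows from Assumption 1 and Proposition 1(1). Let $w$ be its output, and write $\alpha=\alpha^*(\rho)$.

Suppose the $n$th scalar update changes the current vector from $y$ to $y^+$. Then $y_n=w_n$, so coordinatewise smoothness and Proposition 1(3) give
$$f(y^+)+\phi(y_n^+)\le f(y)+\phi_L(w_n)+\nu .$$
Sum over $n$, and use Proposition 1(2), $f\ge0$ and $\phi_{\mu+\rho}\le\phi$:

$$\begin{aligned}\Psi(\mathcal R_\rho(z))&\le f(w)+\sum_n\phi_L(w_n)+N\nu\\&\le\alpha\Big(f(w)+\sum_n\phi_{\mu+\rho}(w_n)+\frac\rho2\|w-z\|^2\Big)+N\nu\\&\le\alpha\big(\Psi_\rho(z)+\nu\big)+N\nu .\end{aligned}$$

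This is (4). In Algorithm 2 it yields

$$\Psi(x^{t+1})\le\min\{\alpha\Psi_\rho(z^t),\ \Psi_{\rho^*}(x^t)\}+\epsilon/2 .$$

Every nonterminal iteration lowers $\Psi\ge0$ by more than $\epsilon/2$. This bounds the number of iterations, and it gives $\Psi(x)\le\Psi(0)$ and the claim for the earlier predictions. At the terminal iteration, $\Psi(x^t)\le\Psi(x^{t+1})+\epsilon/2$, which gives the remaining claims. ∎

### A.3 Proof of Proposition 2

We use three published results.

- **Codes** [Justesen, 1972]. There are polynomial-time constructible binary linear codes $\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^{k'}$ of relative distance at least a constant $\Delta>0$.
- **Assignment testers** [Ben-Sasson et al., 2006; Dinur and Reingold, 2006]. For every $\Delta'>0$, there are constants $q$ and $\gamma_0>0$ such that any Boolean circuit can be converted in polynomial time into a list of constraints, each on at most $q$ input or auxiliary bits, with two properties. Every accepted input extends to an assignment satisfying all constraints. If an input has relative distance at least $\Delta'$ from every accepted input, then each of its extensions violates at least a $\gamma_0$ fraction of the constraints.
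- **Parallel repetition** [Raz, 1998]. A two-prover game of value at most $1-\gamma_1$ has value at most $\delta$ after a number of parallel repetitions depending only on $\gamma_1$, $\delta$ and the alphabet sizes.

**The base game.** Fix an encoding of formulas in which some satisfiable formula has each length. Consider the circuit that accepts $(X,X')\in\{0,1\}^{2k'}$ exactly when $X=\mathrm{Enc}(F')$ and $X'=\mathrm{Enc}(a)$ for some formula $F'$ and satisfying assignment $a\in\{0,1\}^k$. It has polynomial size and depends only on $k$. Apply the tester with $\Delta'=\Delta/4$.

The right vertices are the Boolean variables, with labels $0$ and $1$. A left vertex is a pair $(P,j)$ of a constraint $P$ and a position $j$ of $X$. Join it to exactly $q+1$ distinct variables, including $X_j$ and those of $P$. Its labels are the assignments to these variables that satisfy $P$, and each projection reads one bit. The colour of a label is its value at $X_j$. The target colour is $\mathrm{Enc}(F)_j$, which is the only dependence on $F$.

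If $F$ is satisfiable, all edges can be won. Suppose it is not, and fix a right labeling. If this labeling violates less than a $\gamma_0$ fraction of the constraints, then $X$ is within relative distance $\Delta/2$ of the codeword of a satisfiable formula. It then differs from $\mathrm{Enc}(F)$ in at least a $\Delta/2$ fraction of the positions.

So for at least a $\min\{\gamma_0,\Delta/2\}$ fraction of the pairs $(P,j)$, either $P$ is violated or $X_j$ differs from the target. Any label of such a pair loses at least one edge. The value of the game is therefore at most $1-\min\{\gamma_0,\Delta/2\}/(q+1)$.

**Repetition.** Repeat the game in parallel, taking tuples as colours and targets, until the value in the unsatisfiable case is at most $\delta$.

**Smoothing.** Following Khot [2002], let $J=\lceil1/\delta\rceil$. The new left vertices are tuples $(v_1,\dots,v_J)$, again with tuples as labels, colours and targets. An edge chooses a position $j$ and an old edge $e=(v_j,u)$. It leads to the right vertex $(j,u,(v_i)_{i\ne j})$. Its projection applies $\pi_e$ in position $j$ and keeps all other entries.

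Two distinct labels differ in some position, and that position is kept with probability $1-1/J$. This gives property 2. Conditioned on $j$ and $(v_i)_{i\ne j}$, a labeling induces a labeling of the old game, and winning the new edge implies winning $e$. Hence the soundness bound is preserved. Perfect completeness and property 1 are preserved by both operations. ∎

### A.4 Proof of Proposition 3

Let $w$ be a witness, and put $G=2C/\theta$. By Markov's inequality, there is a set $V'$ of at least $\theta|V|/2$ heavy vertices with $\sum_a|w_{v,a}|\le G$. For each $v\in V'$, choose a label $a_v$ of colour $c_v$ with $|w_{v,a_v}|>\theta$.

For a random edge $e$ at $v\in V'$, property 2 of the game gives

$$\mathbb E\,\big|w^e_{\pi_e(a_v)}-w_{v,a_v}\big|\le\delta G .$$

Since $2\delta G/\theta\le1/2$, at least half of the edges at $v$ satisfy $|w^e_{\pi_e(a_v)}|>\theta/2$. This gives at least $\theta|E|/4$ edges in total.

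The number of edges with $\|w^e-w^u\|>\theta/8$ is at most $64Q(w)/\theta^2\le\theta|V|/8\le\theta|E|/8$. After removing them, at least $\theta|E|/8$ of the edges above remain. Call these edges *good*.

Let $\mathcal L_u=\{\beta:|w^u_\beta|>\theta/4\}$. If $e=(v,u)$ is good, then $\pi_e(a_v)\in\mathcal L_u$. Moreover, every $\beta\in\mathcal L_u$ has $|w^e_\beta|>\theta/8$, while $\|w^e\|_1\le G$. Hence $|\mathcal L_u|\le8G/\theta$.

Label each $v\in V'$ by $a_v$. Label each $u$ with $\mathcal L_u\ne\emptyset$ by a uniformly random element of $\mathcal L_u$, and label all other vertices arbitrarily. The expected fraction of edges won is at least

$$\frac\theta8\cdot\frac\theta{8G}=\frac{\theta^3}{128C}>\delta .$$

By property 3 of the game, $F$ is satisfiable. ∎

### A.5 Proof of Proposition 4

Put $w=\bar x$, $q_i=\frac1M\sum_jx_{ij}^2$, and

$$\mathcal E_i=\frac1M\sum_j\phi(x_{ij})+\frac m2q_i+\frac{\ell-m}2(q_i-w_i^2).$$

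By (5),

$$\frac{\Psi(x)}M=\sum_i\mathcal E_i+\frac K2Q(w)+\frac\omega2\sum_{v,c}\big(\sigma_{v,c}(w)-T\,\mathbf 1[c=c_v]\big)^2.\tag{8}$$

Since $q_i\ge w_i^2$, inequality (3) gives $\mathcal E_i\ge\xi(m)|w_i|$. Thus $\Psi(x)\le BS$ implies $\|w\|_1\le C|V|$ and $KQ(w)\le C|V|$. As $w$ is not a witness, at most $\theta|V|$ vertices are heavy.

Every index satisfies $\mathcal E_i\ge\frac\zeta2q_i$, because $\zeta\le m$. If $|w_i|\le\theta$, then (3) gives the stronger bound

$$\begin{aligned}\mathcal E_i&=\frac\zeta2q_i+\frac1M\sum_j\Big(\phi(x_{ij})+\frac{\ell-\zeta}2x_{ij}^2\Big)-\frac{\ell-m}2w_i^2\\&\ge\frac\zeta2q_i+\Big(\xi(\ell-\zeta)-\frac{\ell\theta}2\Big)|w_i|\ \ge\ \frac\zeta2q_i+\gamma|w_i|.\end{aligned}$$

Apply this to the labels of colour $c_v$ at each vertex $v$ that is not heavy. Beyond the terms $\frac\zeta2q_i$, such a vertex contributes to (8) at least

$$\gamma|\sigma_{v,c_v}(w)|+\frac\omega2\big(\sigma_{v,c_v}(w)-T\big)^2\ge H .$$

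Summing and multiplying by $M$ proves (7). ∎

### A.6 Proof of Theorem 2

In case (b), put $\alpha=1$. In both cases $\alpha\,\xi(\mu+\rho)<\xi(L)$, and hence $\mu+\rho<L$. By the continuity of $r$ and $\xi$, we can choose positive rationals $\tau,m,\ell,\zeta,\gamma$ with $\mu<m<\ell<L$ and $\zeta\le m$, such that

$$\alpha h<\gamma<\xi(\ell-\zeta),\qquad\text{where }h:=r(\tau)+\frac{m+\rho}2\tau .$$

We may also require $m$ and $\ell-m$ to be squares of rationals.

The remaining constants are chosen in the following order.

1. Choose rationals $\omega,T,B$ as specified in the two cases below, with $\omega$ a rational square.
2. Choose a rational $\theta$ small enough for Proposition 4 and for the relevant case.
3. Choose a rational $C$ as in Proposition 4. Then choose $\delta$ and a square integer $K$ as in Proposition 3.
4. Take the game of Proposition 2, and choose a square integer $M\ge(Kd+\omega)/(L-\ell)$.

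None of these constants depends on $k$. Formula (5) defines a rational matrix $A_k$ and a rational observation $b_F$ in polynomial time. By (6) and $m>\mu$, the matrix satisfies the required bounds.

We claim that if $F$ is satisfiable, then $\bar x$ is a witness for every valid output $x$. If $F$ is unsatisfiable, there is no witness, by Proposition 3. So the claim shows that one call to a solver, followed by the witness test, decides satisfiability.

To prove the claim, take a labeling that wins every edge. Let $y$ equal $\tau$ on all copies of the chosen labels, and $0$ elsewhere. The variance term in (5) vanishes at $y$, and $Q(\bar y)=0$. Thus

$$\|y\|^2=\tau^2S,\qquad\Psi(y)+\frac\rho2\|y\|^2=\Big(\tau h+\frac\omega2(\tau-T)^2\Big)S.\tag{9}$$

**Case (a).** Take $T=\tau$. Since $H\ge\gamma\tau-\gamma^2/(2\omega)$, we can choose $\omega$ so large that $H>\alpha\tau h$. Choose $B$ with $\alpha\tau h<B<H$, and then $\theta$ with $(1-\theta)H>B$. By (9), a valid output satisfies

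$$\Psi(x)\le\alpha\tau hS<BS<(1-\theta)HS .$$

By Proposition 4, $\bar x$ is a witness.

**Case (b).** Choose $\omega$ so small that
$$\Gamma:=\tau(\gamma-h)-\frac\omega2\tau^2>0 .$$
Take $T=\gamma/\omega$ and $B=\omega T^2/2$. Then $\Psi(0)=BS$, and the second quantity in (9) equals $(B-\Gamma)S$. Also $H=B$, because
$$\gamma|t|+\frac\omega2(t-T)^2=B+\frac\omega2t^2+\gamma(|t|-t).$$

Suppose that $\Psi(x)\le\Psi(0)$ and $\bar x$ is not a witness. Then (7) gives

$$\Psi(x)\ge(1-\theta)BS,\qquad\|x\|\le\eta\sqrt S,\qquad\text{where }\eta:=\sqrt{2\theta B/\zeta}.$$

Consequently,

$$\Psi(x)-\Psi(y)-\frac\rho2\|y-x\|^2\ge\Big(\Gamma-\theta B-\rho\tau\eta-\frac\rho2\eta^2\Big)S .$$

For small enough $\theta$, the right side exceeds $\Gamma S/2$. Hence $x$ is not $(\rho,\epsilon_0\Psi(0))$-optimal for any $\epsilon_0\le\Gamma/(2B)$. This proves the claim. ∎

### A.7 Proof of Corollary 1

We use a standard covering argument. Suppose the statement fails for some $c$. Then for all large $k$, every distribution admits a circuit of size at most $k^c$ with success probability at least $k^{-c}$.

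Start with the set of observations $b_F$ of the satisfiable formulas of length $k$. Take such a circuit for the uniform distribution on this set, remove the observations that it solves, and repeat. After $k^{c+1}$ rounds, at most $2^ke^{-k}<1$ observations remain.

Given $F$, run all these circuits on $b_F$, and accept if $\bar x$ is a witness for some output $x$. By the proof of Theorem 2, this polynomial-size circuit decides satisfiability. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. ∎

### A.8 Proof of Theorem 3

We hide a random direction, in the manner of Nemirovski and Yudin [1983]. Absorbing the affine part of $f$ into $g$, we may assume that $f(x)=\frac12\|Ax\|^2$. A proximal query then minimizes $g(x)+\frac s2\|x\|^2-\langle p,x\rangle$ for some $s>0$ and some vector $p$.

Choose $\rho+\mu<\ell'<\ell<\Lambda$, and put $\gamma=\Lambda-\ell$. Choose $\eta\in(0,1)$, and then $\epsilon>0$, so small that

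$$\ell'<\ell(1-\eta^2),\qquad\rho(1+2\eta)^2+2\epsilon<\ell'-\mu,\qquad2\epsilon\le\frac{\gamma^2\eta^2}{\gamma+\rho}.$$

Let $e$ be a unit eigenvector for $\Lambda$, and let $W$ be the eigenspace for $\mu$. Define $g_0(te+w)=-\ell t^2/2$ for $|t|\le1$ and $w\in W$ with $\|w\|\le\eta$. Let $g_0=\infty$ elsewhere. For a uniformly random unit vector $v\in W$, let $g_v$ agree with $g_0$, except that $g_v(v)=-\ell'/2$.

**No point other than $v$ is $(\rho,\epsilon)$-optimal.** Any other point of the domain has the form $x=te+w$, with $\Psi(x)=\frac\gamma2t^2+\frac\mu2\|w\|^2\ge0$. If $|t|\le\eta$, then $\|x-v\|\le1+2\eta$, so

$$\Psi_\rho(x)\le\tfrac12\big(\mu-\ell'+\rho(1+2\eta)^2\big)<-\epsilon .$$

If $|t|>\eta$, then replacing $t$ by $\rho t/(\gamma+\rho)$ shows that

$$\Psi(x)-\Psi_\rho(x)\ge\frac{\gamma^2t^2}{2(\gamma+\rho)}>\epsilon .$$

**Queries rarely reveal $v$.** Given a query $(s,p)$, let $p_W$ be the projection of $p$ onto $W$. Choose $w\in W$ with $\|w\|=\eta$ and $\langle p,w\rangle=\eta\|p_W\|$. Choose $t=\pm\sqrt{1-\eta^2}$ with $t\langle p,e\rangle\ge0$.

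The point $te+w$ has the same norm as $v$ and a strictly smaller value of $g_v$. So $v$ can minimize the query only if $\langle p_W,v\rangle>\eta\|p_W\|$. For a query independent of $v$, this has probability at most $e^{-k\eta^2/2}$, by the spherical cap bound [Ball, 1997, Lemma 2.2].

Fix an oracle for $g_0$, and let the oracle for $g_v$ give the same answer whenever that answer is valid. The run of the algorithm on $g_0$ is independent of $v$. Its value queries and its output equal $v$ with probability zero. By a union bound, with probability at least $1-qe^{-k\eta^2/2}$, the run on $g_v$ is identical and does not return $v$. Success probability $1/2$ therefore requires $q\ge\frac12e^{k\eta^2/2}$. ∎

## References

- M. Alekhnovich, S. Khot, G. Kindler and N. Vishnoi. Hardness of approximating the closest vector problem with pre-processing. *FOCS*, 2005.
- S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.
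- F. Atenas and M. Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.
- K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Beck and Y. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.*, 2013.
- E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
- M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.*, 2019.
- X. Chen, D. Ge, Z. Wang and Y. Ye. Complexity of unconstrained $L_2$–$L_p$ minimization. *Math. Program.*, 2014.
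- Y. Chen, Y. Ye and M. Wang. Approximation hardness for a class of sparse optimization problems. *JMLR*, 2019.
- I. Dinur and O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 2006.
- U. Feige and S. Jozeph. Universal factor graphs. *ICALP*, 2012.
- D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.
- V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
- H. Heaton, X. Chen, Z. Wang and W. Yin. Safeguarded learned convex optimization. *AAAI*, 2023.
- J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 1972.
- S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.
- R. Liu, S. Cheng, Y. He, X. Fan and Z. Luo. Toward designing convergent deep operator splitting methods for task-specific nonconvex optimization. *IJCAI*, 2018.
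- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Pan, A. Castellano, Z. Shen and E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.
- M. Pilanci, M. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. *Math. Program.*, 2015.
- H. Pritchard and R. Parhi. Plug-and-play methods provably converge even with improperly trained denoisers: convergence by architectural design. arXiv:2609.33087, 2026.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
- E. Soubies, L. Blanc-Féraud and G. Aubert. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM J. Imaging Sci.*, 2015.
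- Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
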